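# AdjugateFR: Sharp Mini-batch Thresholds for Exact, Memoryless, Sign-Symmetric Minimax Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact derivatives, Follow-the-Ridge (FR) is stable at a nondegenerate critical point if and only if that point is a strict local minimax, however ill-conditioned it is. We call this property exactness. The stochastic version of FR and HessianFR, due to Gao, Liu, Ng and Zhou, loses it at a fixed batch size. We determine what it costs to restore it, with stability understood for the expected update. We consider all memoryless rules that commute with sign changes of the coordinates and do arbitrary computation on $b$ independent samples. Let $d$ be the dimension of the follower. An exact rule exists if and only if $b\ge d+1$. An efficient one needs far more. On an explicit quadratic game with follower condition number $\kappa\ge4$ and Gaussian gradient noise of variance $\sigma^2$, every exact rule has asymptotic variance per sample at least $\sigma^2(d\kappa^2/8b)^d$. This is exponential in $d$ for $b\le d\kappa^2/16$. Conversely, with $b=O(d\kappa^2)$ we construct an exact rule whose variance is polynomially bounded whenever the follower condition number is at most $\kappa$.

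## 1. Introduction

Sequential zero-sum games appear in generative adversarial networks and in adversarial training. With sampled data they take the form
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d}} f(x,y)=\mathbb E f_\xi(x,y),$$
where the leader $x$ moves before the follower $y$. The natural local solutions are the local minimax points of Jin et al. [12]. An algorithm should be attracted to these points and to no other critical point.

Gradient descent ascent (GDA) achieves this only when the ratio of its learning rates is large enough for the point in question [6, 12]. The ratio must be at least of order $\kappa$, the condition number of the follower [14]. Follow-the-Ridge [18] removes this requirement by a correction involving the inverse of the follower's Hessian. Its stable points are the strict local minimax points for every ratio.

Gao et al. [7] added a Newton step to FR and analyzed the resulting HessianFR algorithm with mini-batches. They prove convergence to a neighborhood of a given strict local minimax. The batch size is of order at least $\kappa^2$ times a logarithm of the dimension, the horizon and the inverse failure probability. Their result leaves open whether the characterization of stable points survives sampling, perhaps with a better estimate of the inverse.

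Later work has gone in other directions. Extragradient methods reach some non-strict points by separating the time scales [3, 13]. The question of Chae et al. [2], whether a first-order method can converge only to local minimax points, has been addressed with restarts and function comparisons [10] and with multiscale searches and tests of signed minors [4]. These last methods use noiseless oracles. Recent stochastic lower bounds [20, 21] count the queries needed to find a stationary point of a nonconvex-strongly-concave game. Work on inversion bias [5, 15] concerns the accuracy of Newton steps for convex losses. We know of no lower bound on the batch size needed to select the correct critical points.

In this paper, we give such bounds and match them. They apply to memoryless rules that commute with sign changes of the coordinates. A rule is *exact* if, among nondegenerate critical points, its expected update is stable precisely at the strict local minimax points, with no restriction on conditioning. Our contributions are as follows.

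- **Existence.** Every exact rule has $b\ge d+1$ (Theorem 3.3). An adjugate-weighted form of FR is exact with $b=d+1$ (Theorem 4.2).
- **The cost of exactness.** Let $\kappa\ge4$ and $b\le d\kappa^2/16$. On one explicit game that is easy for GDA, every exact rule has asymptotic variance per sample at least $2^d\sigma^2$ under Gaussian gradient noise. Without that noise, an exact rule that is linear in the gradients needs $2^{d-1}$ iterations to halve the mean square error, whatever its step sizes (Theorem 3.5).
- **A matching algorithm.** For $b\ge10^7d\kappa^2$ there is an exact rule with polynomial bounds on both quantities when the follower condition number is at most $\kappa$ (Theorem 4.4). The constant is not optimized.

Thus the factor $\log d$ in the batch size of [7] becomes $d$ if exactness is to be kept at polynomial cost. The lower bounds do not apply to algorithms that accumulate Hessians across iterations, that let the ratio of learning rates diverge, or that need only be correct up to a known condition number.

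## 2. Preliminaries

**Notation.** We write $z=(x,y)\in\mathbb R^n$, where $n=d_1+d$ and $d_1,d\ge1$. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. The unit vectors are $e_k$. The Hessian and its Schur complement are
$$H=\nabla^2f=\begin{bmatrix}A&B\\B^\top&-C\end{bmatrix},\qquad S=A+BC^{-1}B^\top .$$
The gradient and Hessian of the $i$-th sample are $g_i$ and $H_i$, and $H_i$ has blocks $A_i,B_i,C_i$ in the same convention. A matrix is Hurwitz if all its eigenvalues have negative real part.

Throughout, each $f_\xi$ is twice continuously differentiable with $\|\nabla^2f_\xi\|\le1$, and $\mathbb E|\nabla f_\xi(0)|^2<\infty$. A critical point is *nondegenerate* if $C$ and $S$ are invertible. It is a *strict local minimax* if $C\succ0$ and $S\succ0$. Its follower condition number is then $1/\lambda_{\min}(C)$.

### 2.1. Why Exactness

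With $g=\nabla f$ and rate ratios $\gamma_1>0$, $\gamma_2\ge0$, HessianFR moves in the direction
$$\big(-g_x,\ \ \gamma_1g_y+\gamma_2C^{-1}g_y-C^{-1}B^\top g_x\big). \tag{2.1}$$
At a nondegenerate critical point, the Jacobian of (2.1) has the eigenvalues of $-S$ and of $-(\gamma_1C+\gamma_2I)$ [7]. For $\gamma_2=0$, which is FR, it is Hurwitz exactly at strict local minimax points. This is the property that separates FR from GDA, since it needs no knowledge of $\kappa$.

For fixed $\gamma_2>0$, points where $C$ has small negative eigenvalues can also be stable. The converse statement in [7] uses stability for all choices of the ratios. We therefore take FR as the benchmark.

### 2.2. Mini-batch Rules

**Definition 2.1** (Rule). A rule of batch size $b$ is an iteration $z_{t+1}=z_t+\eta_t\Phi$. Here $\Phi$ is a fixed measurable function of the $b$ recentered samples
$$u\mapsto f_{\xi_i}(z_t+u)-f_{\xi_i}(z_t),\qquad i=1,\dots,b,$$
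and the $\xi_i$ are drawn independently at each step. We assume that $\Phi$ is integrable on the problems considered.

A rule may evaluate its samples at any number of points and do any computation with them. On quadratic samples it is a function of $(g_i,H_i)_{i\le b}$. It is *linear in the gradients* if, on such samples, it is linear in $(g_1,\dots,g_b)$ for fixed Hessians.

**Definition 2.2** (Sign symmetry). A rule is sign-symmetric if, for every diagonal matrix $D$ with entries $\pm1$, composing all recentered samples with $D$ replaces $\Phi$ by $D\Phi$. On quadratics this reads
$$\Phi\big((Dg_i,DH_iD)_i\big)=D\,\Phi\big((g_i,H_i)_i\big).$$

Mini-batch FR and HessianFR are sign-symmetric rules, whether the inverse is computed directly or by conjugate gradients started at zero. So are GDA, GDA-$k$, extragradient and the Newton-type method GDN [19], with fixed inner step sizes and fixed diagonal preconditioners. The Adam preconditioner and the diagonal method of [7] use past iterates and are not rules in this sense.

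**Definition 2.3** (Stability and exactness). Let $F(z)=\mathbb E\Phi$ be the expected direction at $z$. A point $z^*$ is *stable* if $F(z^*)=0$ and $F$ has a Hurwitz Jacobian $J$ at $z^*$. A rule is *exact on a class of problems* if, on each of them, a nondegenerate critical point is stable if and only if it is a strict local minimax. It is *exact* if this holds on all problems.

Stability is the spectral radius condition of [7, 18] for the map $z\mapsto z+\eta F(z)$ with small $\eta>0$. To measure efficiency at a stable point we use
$$V=J^{-1}\Gamma J^{-\top},\qquad \Gamma=\mathbb E[\Phi\Phi^\top]\ \text{ at }z^* .$$
Under the usual regularity conditions, $V$ is the limiting covariance of $\sqrt T(\bar z_T-z^*)$ for the averaged iterates $\bar z_T$ [16]. We call $bV$ the asymptotic variance per sample. It does not change when $\Phi$ is rescaled, so it cannot be improved by tuning step sizes.

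The lower bounds need exactness only on the following class. For $\sigma\ge0$, let $\mathcal Q_\sigma$ consist of the problems
$$f_\xi(z)=\tfrac12z^\top H_\xi z+\zeta^\top z ,$$
where $H_\xi$ takes finitely many values and $\zeta\sim\mathcal N(0,\sigma^2I)$ is independent of it. The class $\mathcal Q_0$ consists of weighted finite sums whose terms all have a critical point at the origin.

## 3. Lower Bounds

### 3.1. Motivation

Take $B=0$, $C\succ0$ diagonal, and $A$ with one negative eigenvalue. This is not a local minimax, so an exact rule must not be stable. Now let any one diagonal entry of $C$ reach zero. An arbitrarily small perturbation then produces a strict local minimax, so the rule must not be strictly unstable.

The rule must therefore react to each of the $d$ follower curvatures separately. We show that this forces one eigenvalue of $J$ to vanish to order $d$ at $C=0$. A zero of this order requires many samples, and it keeps the eigenvalue small far away from $C=0$.

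### 3.2. A Family of Quadratic Games

Define the $n\times n$ matrices
$$X=e_1e_1^\top,\quad Y_j=-e_{d_1+j}e_{d_1+j}^\top,\quad Y=\sum_{j=1}^dY_j,\quad Z_j=e_1e_{d_1+j}^\top+e_{d_1+j}e_1^\top,$$
and $K=\frac14\sum_{i=2}^{d_1}e_ie_i^\top$. The parameter is $\theta=(a,\beta,c)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$, and $\bar c$ is the average of the $c_j$. The sampled Hessian is $K$ plus one of the following labeled matrices.

| Matrix | $\pm X$ | $\pm Y$ | $\pm Y_j$ | $\pm Z_j$ |
|---|---|---|---|---|
| Probability | $\frac18\pm\frac a2$ | $\frac14\pm\frac{\bar c}2$ | $\frac1{16d}\pm\frac{c_j-\bar c}2$ | $\frac1{16d}\pm\frac{\beta_j}2$ |

Every sampled Hessian has norm one, and the weights sum to one. They are positive when all entries of $\theta$ are smaller than $\delta=1/(16d)$ in absolute value. They are nonnegative when $\theta=(\frac14,0,s\mathbf 1)$ with $|s|\le\frac12$. In both cases we obtain a problem in $\mathcal Q_\sigma$ with
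$$A=\operatorname{diag}(a,\tfrac14,\dots,\tfrac14),\qquad B=e_1\beta^\top,\qquad C=\operatorname{diag}(c).$$
If all $c_j>0$ and $a+\sum_j\beta_j^2/c_j\ne0$, the origin is nondegenerate. It is then a strict local minimax if and only if
$$a+\sum_j\beta_j^2/c_j>0. \tag{3.1}$$

The first lemma uses the classical fact that an expectation over $b$ samples is a polynomial of degree at most $b$ in the sampling weights [9].

**Lemma 3.1** (Polynomial Jacobian). *Let a sign-symmetric rule of batch size $b$ be exact on $\mathcal Q_\sigma$. For every problem in the family, $F$ vanishes at the origin and has a Jacobian $J(\theta)$ there. Its entries are polynomials in $\theta$ of degree at most $b$, and $J(a,0,c)$ is diagonal.*

*Proof.* Condition on the $b$ labels. Each weight is affine in $\theta$, so $F_\theta(z)$ is a polynomial in $\theta$ of degree at most $b$ whose coefficients are functions of $z$.

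By interpolation, each coefficient is a fixed finite linear combination of functions $F_\theta$ with $\theta$ in the open set where $a,c_j\in(0,\delta)$ and $|\beta_j|<\delta$. On this set the origin is a strict local minimax, so $F_\theta$ vanishes and is differentiable at the origin. The same follows for each coefficient, and hence for every $\theta$.

Conjugation by a sign matrix $D$ fixes $K,X,Y,Y_j$ and sends $Z_j$ to $\pm Z_j$. When $\beta=0$ it therefore preserves the law of $H_\xi$. Also $D\zeta$ has the law of $\zeta$. Sign symmetry gives $F_\theta(Dz)=DF_\theta(z)$. Hence $J(a,0,c)$ commutes with every $D$ and is diagonal. ∎

The next lemma is a leading-monomial argument. It is needed because the unstable coordinate may change with $c$.

**Lemma 3.2** (Vanishing at a corner). *Let $p_1,\dots,p_N$ be real polynomials on $\mathbb R^d$. Suppose that $\max_kp_k\ge0$ on $(0,\delta)^d$, and that $\max_kp_k\le0$ at every point of $[0,\delta)^d$ with a zero coordinate. Then some $p_k$ is nonnegative at a point of $(0,\delta)^d$ and has no monomial of degree less than $d$.*

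*Proof.* Choose $\omega_1,\dots,\omega_d\in[1,1+1/d)$ linearly independent over $\mathbb Q$, and put $c(s)=(s^{\omega_1},\dots,s^{\omega_d})$. Some $p_k$ satisfies $p_k(c(s))\ge0$ along a sequence $s\downarrow0$. If $p_k\equiv0$ we are done.

Otherwise, let $\gamma c^\alpha$ be the unique monomial of $p_k$ that minimizes $\langle\alpha,\omega\rangle$. It dominates $p_k(c(s))$ as $s\downarrow0$, so $\gamma>0$.

Suppose that $\alpha_j=0$ for some $j$. Replace the $j$-th coordinate of $c(s)$ by zero. This removes some monomials but keeps $\gamma c^\alpha$, which still dominates. Then $p_k>0$ at a point with a zero coordinate, a contradiction.

So every $\alpha_j\ge1$, and $\langle\alpha,\omega\rangle\ge d$. If $c^{\alpha'}$ is any monomial of $p_k$ and $r$ is its degree, then $r(1+1/d)\ge\langle\alpha',\omega\rangle\ge d$. Hence $r\ge d^2/(d+1)>d-1$. ∎

### 3.3. The Smallest Batch

Write $p_k(a,c)=J_{kk}(a,0,c)$.

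**Theorem 3.3** (Batch size of an exact rule). *Let $\sigma\ge0$, and let a sign-symmetric rule be exact on $\mathcal Q_\sigma$. Then $b\ge d+1$. Moreover, for some $k$, every monomial of $p_k(a,c)$ has degree at least $d$ in $c$.*

*Proof.* Fix $a\in(-\delta,0)$. For $c\in(0,\delta)^d$ and $\beta=0$, the origin is nondegenerate and violates (3.1). The diagonal matrix $J(a,0,c)$ is therefore not Hurwitz, so $\max_kp_k(a,c)\ge0$.

Now let $c\in[0,\delta)^d$ have $c_j=0$, and consider $\theta_\epsilon=(a,\epsilon e_j,c+\epsilon^3\mathbf 1)$. The left side of (3.1) equals $a+1/\epsilon$, so $J(\theta_\epsilon)$ is Hurwitz for small $\epsilon>0$. Letting $\epsilon\downarrow0$ and using continuity of eigenvalues gives $\max_kp_k(a,c)\le0$.

Lemma 3.2 thus supplies an index $k$ for each $a\in(-\delta,0)$. One index occurs for infinitely many $a$. For that index, the coefficient of each monomial in $c$ of degree less than $d$ is a polynomial in $a$ with infinitely many zeros. It vanishes identically, which proves the second claim.

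Lemma 3.2 also gives $a\in(-\delta,0)$ and $c\in(0,\delta)^d$ with $p_k(a,c)\ge0$. Exactness gives $p_k(\delta/2,c)<0$. So $p_k$ depends on $a$, and it has a monomial of degree at least one in $a$ and at least $d$ in $c$. By Lemma 3.1, $b\ge d+1$. ∎

### 3.4. The Cost of Exactness

Fix $\kappa\ge4$ and $\mu=1/\kappa$. Let $\mathcal P_\kappa$ be the problem with $\theta=(\frac14,0,\mu\mathbf 1)$. Its payoff is
$$f(x,y)=\tfrac18|x|^2-\tfrac\mu2|y|^2 .$$
Write $\mathbb E_s$ for expectation under $\theta=(\frac14,0,s\mathbf 1)$, and put
$$\varepsilon=\Big(\frac{8b}{d\kappa^2}\Big)^d .$$

**Lemma 3.4** (Signal-to-noise ratio). *Let $\phi$ be a real function of the $b$ labels. If the polynomial $p(s)=\mathbb E_s\phi$ is divisible by $s^d$, then $p(\mu)^2\le\varepsilon\,\mathbb E_\mu\phi^2$.*

*Proof.* We may assume $p(\mu)\ne0$. We may also assume $\varepsilon<1$, since otherwise the Cauchy–Schwarz inequality suffices.

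Only the weights of $\pm Y$ depend on $s$. The law of one label at $s$ has density $1+(s-\mu)\ell$ with respect to its law at $\mu$, where $\ell(\pm Y)=\pm2/(1\pm2\mu)$ and $\ell=0$ on other labels. We have $\mathbb E_\mu\ell=0$ and $\mathbb E_\mu\ell^2=2/(1-4\mu^2)\le8/3$. The identity
$$p(s)=\mathbb E_\mu\Big[\phi\prod_{i=1}^b\big(1+(s-\mu)\ell(\xi_i)\big)\Big]$$
is polynomial in $s$, so it holds for complex $s$. By the Cauchy–Schwarz inequality and independence,
$$|p(s)|^2\le\big(1+\tfrac83|s-\mu|^2\big)^b\,\mathbb E_\mu\phi^2 .$$

Take $R^2=3d/(8b)$. Then $R>\mu$ because $\varepsilon<1$, and $|p|^2\le e^d\,\mathbb E_\mu\phi^2$ on the circle $|s-\mu|=R$. Inside this circle, $p$ has a zero of order at least $d$ at distance $\mu$ from the center. Jensen's formula gives
$$p(\mu)^2\le\Big(\frac{\mu^2}{R^2}\Big)^de^d\,\mathbb E_\mu\phi^2=\Big(\frac{8e\,b}{3d\kappa^2}\Big)^d\mathbb E_\mu\phi^2\le\varepsilon\,\mathbb E_\mu\phi^2 .\qquad∎$$

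**Theorem 3.5** (Exponential cost below $d\kappa^2$). *Let a sign-symmetric rule of batch size $b$ be exact on $\mathcal Q_\sigma$, and let $\kappa\ge4$. There is a coordinate $k$ for which the following hold on $\mathcal P_\kappa$.*

1. *If $\sigma>0$, then*
$$b\,V_{kk}\ge\sigma^2\Big(\frac{d\kappa^2}{8b}\Big)^d .$$
2. *If $\sigma=0$, the rule is linear in the gradients, and $\varepsilon\le1$, then $\mathbb E|z_T|^2\ge(1-\varepsilon)^Tz_{0,k}^2$. This holds for all step sizes, provided each is chosen before its batch is drawn.*

*Proof.* Take $k$ from Theorem 3.3. Then $p(s)=p_k(\frac14,s\mathbf 1)$ is divisible by $s^d$. On $\mathcal P_\kappa$ the matrix $J$ is diagonal and Hurwitz, with $J_{kk}=p(\mu)\ne0$.

(1) We have $V_{kk}=\Gamma_{kk}/J_{kk}^2$, so we may assume $\Gamma_{kk}<\infty$. Fix labels of positive probability. At the point $z$ the gradients are $g_i=H_iz+\zeta_i$. A Gaussian change of measure gives
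$$\mathbb E_\zeta\,\Phi_k\big((H_iz+\zeta_i,H_i)_i\big)=\mathbb E_\zeta\Big[\Phi_k\big((\zeta_i,H_i)_i\big)\exp\Big(\sigma^{-2}\sum_i\big(\zeta_i^\top H_iz-\tfrac12|H_iz|^2\big)\Big)\Big].$$
Since $\Phi_k$ is square integrable at $z=0$, we may differentiate under the expectation. The derivative in $z_k$ at the origin is
$$\phi=\sigma^{-2}\,\mathbb E_\zeta\Big[\Phi_k\big((\zeta_i,H_i)_i\big)\sum_i\zeta_i^\top H_ie_k\Big].$$

The same labels have positive probability for all $|s|<\frac12$, so $p(s)=\mathbb E_s\phi$. Since $|H_ie_k|\le1$, the Cauchy–Schwarz inequality gives $\phi^2\le(b/\sigma^2)\,\mathbb E_\zeta\Phi_k^2$. Lemma 3.4 now yields $J_{kk}^2\le\varepsilon b\,\Gamma_{kk}/\sigma^2$, which is the claim.

(2) Here $\Phi=Mz$ for a matrix $M$ that depends only on the labels, and $p(s)=\mathbb E_sM_{kk}$. Let $D$ change the sign of coordinate $k$ alone. By sign symmetry, $DMD$ has the same law as $M$. This conjugation fixes $M_{kk}$ and negates $M_{kj}$ for $j\ne k$.

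Consequently the cross term vanishes in expectation when we square
$$z_{t+1,k}=(1+\eta_tM_{kk})z_{t,k}+\eta_t\sum_{j\ne k}M_{kj}z_{t,j}.$$
Conditioning on the past, minimizing over $\eta_t$ and applying Lemma 3.4, we get
$$\mathbb E\big[z_{t+1,k}^2\mid\text{past}\big]\ge\Big(1-\frac{(\mathbb E M_{kk})^2}{\mathbb E M_{kk}^2}\Big)z_{t,k}^2\ge(1-\varepsilon)z_{t,k}^2 .$$
Iterating completes the proof. ∎

If $b\le d\kappa^2/16$, then $\varepsilon\le2^{-d}$. Part 1 gives $bV_{kk}\ge2^d\sigma^2$. In part 2, starting from $z_0=e_k$, halving the mean square error takes at least $2^{d-1}$ iterations.

## 4. AdjugateFR

### 4.1. Motivation

An unbiased estimate of $C^{-1}$ is not needed. It suffices to estimate $qC^{-1}$ for a suitable scalar $q$, and to multiply the leader's step by the same scalar. Weighting inverse Hessians by determinants is the idea of determinantal averaging [5]. That method uses a rank-one structure of the samples, which we replace by independent samples in different factors.

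Let $\hat g$ be the average gradient over part of the batch. Let $\hat q\in\mathbb R$ and $\hat N\in\mathbb R^{d\times d_1}$ be continuous functions of the Hessians of the remaining samples. For $\lambda>0$ consider
$$\Phi=\big(-\hat q\,\hat g_x,\ \ \lambda\hat g_y-\hat N\hat g_x\big). \tag{4.1}$$
This rule is linear in the gradients. Put $q=\mathbb E\hat q$ and $N=\mathbb E\hat N$. The proof of the next lemma adapts the change of variables in [18].

**Lemma 4.1** (Weighted FR). *Suppose that $CN=qB^\top$ always holds, and that $q>0$ whenever $C\succ0$. Then (4.1) is exact. At every nondegenerate critical point that is not a strict local minimax, $J$ has a positive eigenvalue.*

*Proof.* By independence, $F(z)=P(z)\nabla f(z)$ with
$$P=\begin{bmatrix}-qI&0\\-N&\lambda I\end{bmatrix}.$$
The sampled Hessians are bounded, so $P$ is continuous by dominated convergence. At a critical point, $F$ therefore vanishes and has Jacobian $J=PH$.

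Use the coordinates $x$ and $w=y-C^{-1}B^\top x$. The two blocks of $Hz$ are $Sx+Bw$ and $-Cw$. Since $N=qC^{-1}B^\top$, the matrix $J$ acts by
$$(x,w)\mapsto\big(-q(Sx+Bw),\ -\lambda Cw\big). \tag{4.2}$$
Its eigenvalues are those of $-qS$ and $-\lambda C$. If $C\not\succ0$, the second block has a positive eigenvalue. If $C\succ0$, then $q>0$. The first block is then Hurwitz when $S\succ0$ and has a positive eigenvalue otherwise. ∎

### 4.2. The Smallest Batch

> **Algorithm 1.** AdjugateFR with $d+1$ samples.
>
> 1. Form $W=[C_1e_1,\dots,C_de_d]$ from samples $1,\dots,d$, and set $\hat q=\det W$.
> 2. Let $\hat N_{ji}$ be the determinant of $W$ with column $j$ replaced by $B_j^\top e_i$.
> 3. Apply (4.1) with $\hat g=g_{d+1}$ and $\lambda=1$.

**Theorem 4.2** (Exactness with $d+1$ samples). *Algorithm 1 is sign-symmetric and exact.*

*Proof.* Each determinant has independent columns. By multilinearity and Cramer's rule, $q=\det C$ and $N=\operatorname{adj}(C)B^\top$. Lemma 4.1 gives exactness.

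A sign change $D=\operatorname{diag}(D_x,D_y)$ sends $W$ to $D_yWD_y$. It fixes $\hat q$ and sends $\hat N$ to $D_y\hat ND_x$. This proves sign symmetry. ∎

### 4.3. Computation of the Hessian Inverse

On $\mathcal P_\kappa$, Algorithm 1 has $q=\kappa^{-d}$. We now seek a weight that is a positive multiple of $\det C$ but stays close to one when $C\succeq I/\kappa$. We precondition with a pilot sample, and multiply the determinant by a Taylor polynomial of its reciprocal.

For a symmetric $d\times d$ matrix $U$, define $\alpha_j$, $h_k$ and $\psi$ by
$$\det(I-sU)=\sum_{j=0}^d\alpha_js^j,\qquad \frac1{\det(I-sU)}=\sum_{k\ge0}h_ks^k,\qquad\psi=\sum_{k=0}^{2d}h_k .$$
We need three facts.

First, $\psi>0$ for every such $U$. This is a case of Hunter's theorem [11], and we recall a standard proof. Let $\nu_1,\dots,\nu_d$ be the eigenvalues of $U$, and let $\tau_0,\dots,\tau_d$ be independent standard exponential variables. The moment generating function of $\tau_0+\sum_i\nu_i\tau_i$ is $1/((1-s)\det(I-sU))$. Comparing coefficients of $s^{2d}$ gives
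$$\psi=\frac1{(2d)!}\,\mathbb E\Big(\tau_0+\sum_i\nu_i\tau_i\Big)^{2d}>0 .$$

Second, Newton's identities read
$$j\alpha_j=-\sum_{i=1}^j\operatorname{tr}(U^i)\,\alpha_{j-i},\qquad kh_k=\sum_{i=1}^k\operatorname{tr}(U^i)\,h_{k-i}.$$

Third, with nonnegative indices, put
$$\mathcal I_1=\{(j,k):j\le d,\ k\le2d,\ j+k>2d\},$$
$$\mathcal I_2=\{(j,k,l):j+l\le d-1,\ k\le2d,\ j+k+l>2d\}.$$
Then
$$\psi\det(I-U)=1+\sum_{\mathcal I_1}\alpha_jh_k,\qquad \psi\operatorname{adj}(I-U)=\sum_{l=0}^{2d}U^l+\sum_{\mathcal I_2}\alpha_jh_kU^l . \tag{4.3}$$
To see this, note that $\operatorname{adj}(I-sU)=\det(I-sU)\sum_ls^lU^l$ has degree at most $d-1$ in $s$. It therefore equals $\sum_{j+l\le d-1}\alpha_jU^ls^{j+l}$. Multiply $\det(I-sU)$ and $\operatorname{adj}(I-sU)$ by $\sum_{k\le2d}h_ks^k$. Up to degree $2d$, the two products agree with $1$ and $(I-sU)^{-1}$. Setting $s=1$ gives (4.3).

We estimate each factor in (4.3) from separate samples, as is done for Neumann series in [1].

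> **Algorithm 2.** Preconditioned AdjugateFR, with parameters $\kappa\ge1$ and $b\ge8d$.
>
> 1. Put $m=\lfloor b/(8d)\rfloor$. From disjoint parts of the batch, form the averages $\hat C_0$, $\hat B$, $\hat g$ with $dm$ samples each, and $\hat C_1,\dots,\hat C_{5d}$ with $m$ samples each.
> 2. Set $C_+=\hat C_0+\max\{0,\kappa^{-1}-\lambda_{\min}(\hat C_0)\}I$, $G=C_+^{-1/2}$ and $U_i=I-G\hat C_iG$.
> 3. With $\hat\alpha_0=\hat h_0=1$, compute for $j\le d$ and $k\le2d$
> $$\hat\alpha_j=-\frac1j\sum_{i=1}^j\operatorname{tr}(U_{j-i+1}\cdots U_j)\,\hat\alpha_{j-i},\qquad \hat h_k=\frac1k\sum_{i=1}^k\operatorname{tr}(U_{d+k-i+1}\cdots U_{d+k})\,\hat h_{k-i}.$$
> 4. With $\Pi_0=I$ and $\Pi_l=U_{3d+1}\cdots U_{3d+l}$, set
> $$\hat q=1+\sum_{\mathcal I_1}\hat\alpha_j\hat h_k,\qquad \hat Q=\sum_{l=0}^{2d}\Pi_l+\sum_{\mathcal I_2}\hat\alpha_j\hat h_k\Pi_l .$$
> 5. Apply (4.1) with $\hat N=G\hat QG\hat B^\top$ and $\lambda=\kappa$.

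Each iteration needs polynomially many matrix operations. The parameter $\kappa$ affects only efficiency. We will see that exactness holds for every choice of it.

### 4.4. Convergence Analysis

We use the matrix Hoeffding inequality [17, Theorem 1.3]. If $X_1,\dots,X_M$ are independent centered symmetric $d\times d$ matrices with $X_i^2\preceq L^2I$, then
$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge u\Big)\le2d\exp\Big(-\frac{u^2}{8ML^2}\Big).$$

**Lemma 4.3** (Second moments). *Let $b\ge10^7d\kappa^2$. At any point where $C\succeq I/\kappa$, Algorithm 2 satisfies*
$$\|\hat q-1\|_{L^2}\le\tfrac12,\qquad\|\hat Nv\|_{L^2}\le\tfrac32\kappa|v|\quad\text{for all }v\in\mathbb R^{d_1}.$$

*Proof.* First condition on $\hat C_0$. The $U_i$ are then independent, with mean $U=G(C_+-C)G$.

Put $\Delta=\|\hat C_0-C\|$. The shift in $C_+$ is at most $\Delta$, and $\|G\|^2\le\kappa$. Hence $\|U\|\le2\kappa\Delta$. Also $\mathbb E(\hat C_i-C)^2\preceq I/m$, which gives $\mathbb E(U_i-U)^2\preceq(\kappa^2/m)I$. Thus
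$$\mathbb EU_i^2\preceq\vartheta^2I,\qquad\vartheta=2\kappa\Delta+\kappa/\sqrt m .$$

By successive conditioning, a product of $r$ distinct $U_i$ maps any fixed unit vector to a vector of $L^2$ norm at most $\vartheta^r$. Its trace has $L^2$ norm at most $d\vartheta^r$.

In the recursions of step 3, each trace is independent of the factor it multiplies. The numbers $\binom{d+k-1}k\vartheta^k$ satisfy Newton's identity for $h_k$ with $U=\vartheta I$. Induction therefore bounds the $L^2$ norms of both $\hat\alpha_k$ and $\hat h_k$ by
$$\binom{d+k-1}k\vartheta^k\le2^{d+k}\vartheta^k .$$

Consider a term of step 4 indexed by $\mathcal I_1$ or $\mathcal I_2$, and let $r$ be the sum of its indices. Then $2d<r\le3d$, and the factors of the term are independent. Its $L^2$ norm, on a unit vector in the matrix case, is at most $2^{2d+r}\vartheta^r\le(4\vartheta)^r$. At most $\binom{r+2}2\le3^r$ terms have a given $r$. Including the terms $\Pi_l$, we obtain, conditionally on $\hat C_0$ and for $|v|=1$,
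$$\max\big\{\|\hat q-1\|_{L^2},\ \|(\hat Q-I)v\|_{L^2}\big\}\le\Xi:=\sum_{r=1}^{3d}(12\vartheta)^r .$$

It remains to average over $\hat C_0$. The Hoeffding inequality with $L=2$ gives $\Pr(\Delta\ge s)\le2d\,e^{-dms^2/32}$. Integrating,
$$\mathbb E\Delta^{6d}\le2d\,(3d)!\,\Big(\frac{32}{dm}\Big)^{3d}\le\Big(\frac{192}m\Big)^{3d}.$$
So $\|\vartheta\|_{L^{6d}}\le29\kappa/\sqrt m$. The assumption on $b$ gives $m\ge1044^2\kappa^2$, and hence $\|\vartheta\|_{L^{6d}}\le1/36$. Therefore $\|\Xi\|_{L^2}\le\sum_{r\ge1}3^{-r}=\frac12$, which proves the first bound.

For the second, condition on $\hat C_0$ and $\hat B$. The vector $G\hat B^\top v$ is then fixed and has norm at most $\sqrt\kappa|v|$. The conditional $L^2$ norm of $\hat Nv$ is at most $\kappa(1+\Xi)|v|$. Averaging completes the proof. ∎

**Theorem 4.4** (Exactness at polynomial cost). *Algorithm 2 is sign-symmetric and exact. Suppose in addition that $b\ge10^7d\kappa^2$, and let $z^*$ be a strict local minimax with $C\succeq I/\kappa$.*

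1. *We have*
$$b\operatorname{tr}V\le225\,\|H^{-1}\|^2\,\mathbb E|\nabla f_\xi(z^*)|^2 .$$
2. *If the problem is in $\mathcal Q_0$ and $S\succeq\mu_xI$ with $0<\mu_x\le1$, then the step size $\eta=\mu_x^2/(420\kappa^4)$ gives*
$$\mathbb E|z_T|^2\le\frac{15\kappa^4}{\mu_x}\Big(1-\frac{\mu_x^3}{1680\,\kappa^4}\Big)^T|z_0|^2 .$$

*Proof.* A sign change conjugates $G$, $U_i$ and $\hat Q$ by $D_y$ and fixes all traces. So the rule is sign-symmetric.

Given $\hat C_0$, the $U_i$ have mean $U=I-GCG$. By independence and Newton's identities, $\hat\alpha_j$, $\hat h_k$ and $\Pi_l$ have conditional means $\alpha_j$, $h_k$ and $U^l$. These three families use disjoint samples, so (4.3) gives
$$\mathbb E[\hat q\mid\hat C_0]=\psi\det(GCG),\qquad\mathbb E[\hat N\mid\hat C_0]=\psi\,G\operatorname{adj}(GCG)\,GB^\top .$$
Since $CG\operatorname{adj}(GCG)G=\det(GCG)I$, we get $CN=qB^\top$. Since $\psi>0$, we get $q>0$ whenever $C\succ0$. Both $\hat q$ and $\hat N$ are continuous in the sampled Hessians, because $C_+\succeq I/\kappa$. Lemma 4.1 proves exactness.

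Under the additional assumptions, Lemma 4.3 gives $\frac12\le q\le\frac32$. The $w$-component of the step is
$$\Phi_w=\Phi_y-C^{-1}B^\top\Phi_x=\kappa\hat g_y-\hat N\hat g_x+\hat q\,C^{-1}B^\top\hat g_x .$$
As $\hat g$ is independent of $(\hat q,\hat N)$, the same lemma gives
$$\|\Phi_x\|_{L^2}\le\tfrac32\|\hat g\|_{L^2},\qquad\|\Phi_w\|_{L^2}\le4\kappa\|\hat g\|_{L^2}. \tag{4.4}$$

(1) With $P$ as in Lemma 4.1, we have $P^{-1}\Phi=(-\Phi_x/q,\ \Phi_w/\kappa)$. By (4.4),
$$\operatorname{tr}V=\mathbb E|H^{-1}P^{-1}\Phi|^2\le(9+16)\,\|H^{-1}\|^2\,\mathbb E|\hat g|^2 .$$
At $z^*$, the vector $\hat g$ is an average of $dm\ge b/9$ independent centered gradients. This proves the claim.

(2) Here $z^*=0$. Put $|z|_*^2=|x|^2+\frac2{\mu_x}|w|^2$. Since $\|C^{-1}B^\top\|\le\kappa$,
$$\frac{|z|^2}{3\kappa^2}\le|z|_*^2\le\frac{5\kappa^2}{\mu_x}|z|^2 . \tag{4.5}$$
By (4.2) and the inequality $2|x||w|\le\mu_x|x|^2+|w|^2/\mu_x$,
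$$2\langle z,\mathbb E\Phi\rangle_*\le-2q\mu_x|x|^2+2q|x||w|-\frac4{\mu_x}|w|^2\le-\frac{\mu_x}2|z|_*^2 .$$
On $\mathcal Q_0$ we have $|\hat g|\le|z|$. So (4.4) and (4.5) give
$$\mathbb E|\Phi|_*^2\le\Big(\frac94+\frac{32\kappa^2}{\mu_x}\Big)|z|^2\le\frac{105\kappa^4}{\mu_x}|z|_*^2 .$$
With the stated step size, each iteration multiplies $\mathbb E|z|_*^2$ by at most $1-\eta\mu_x/4$. Converting back with (4.5) completes the proof. ∎

On $\mathcal P_\kappa$, Theorem 4.4 gives $b\operatorname{tr}V\le225\kappa^2n\sigma^2$. For $\sigma=0$ it halves the mean square error in $O(\kappa^4\log\kappa)$ iterations. By Theorem 3.5, both quantities are exponential in $d$ when $b\le d\kappa^2/16$. The transition from exponential to polynomial cost therefore takes place at $b=\Theta(d\kappa^2)$.

## 5. Toy Examples

The following examples are computed in closed form.

### 5.1. Stochastic HessianFR Is Not Exact

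Let $d_1=d=1$ and $0<\beta\le\frac12$. Consider
$$f_\xi=-\tfrac14x^2+\beta xy-\tfrac\xi4y^2,\qquad\xi\in\{-1,1\},\quad\mathbb E\xi=2\beta^2 .$$
Then $C=\beta^2$ and $S=\frac12$, so the origin is a strict local minimax.

Take $b$ odd, so that the batch average $\hat C$ is invertible. Then $\rho=\mathbb E\hat C^{-1}$ satisfies $|\rho|\le2b$. The mini-batch version of (2.1) has
$$J=\begin{bmatrix}\frac12&-\beta\\[2pt] \beta\big(\gamma_1+(\gamma_2+\frac12)\rho\big)&-\gamma_2-\beta^2(\gamma_1+\rho)\end{bmatrix}.$$
As $\beta\to0$, this tends to $\operatorname{diag}(\frac12,-\gamma_2)$. So for every $\gamma_1,\gamma_2$ and every odd $b$, some strict local minimax repels the expected update. The same holds for even $b$ if a pseudoinverse is used, since $J$ stays continuous in $\beta$ and keeps its first row.

This is consistent with [7], where the batch grows with $\kappa$. Algorithm 1 uses two samples here. Its Jacobian has eigenvalues $-\beta^2/2$ and $-\beta^2$, so it is stable for every $\beta$.

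### 5.2. The Hard Game Is Easy without Exactness

On $\mathcal P_\kappa$, mini-batch GDA has $bV=\sigma^2\operatorname{diag}(16I,\kappa^2I)$ for every $b$. For $\sigma=0$, with $b=1$ and step size $1/\kappa$, it multiplies the mean square error by at most $1-\kappa^{-2}$ per step. The exponential cost in Theorem 3.5 is thus caused by the requirement of being correct on other games.

### 5.3. Simultaneous Games Need Only Three Samples

Consider the sign-symmetric rule $\Phi=-\operatorname{diag}(A_1,C_1)H_2\,g_3$, a polynomial variant of the dynamics in [8]. At a critical point with $H$ invertible, its Jacobian $-\operatorname{diag}(A,C)H^2$ is similar to $-H\operatorname{diag}(A,C)H$. It is Hurwitz exactly when $A\succ0$ and $C\succ0$, that is, at strict local Nash equilibria. The dependence on $d$ in our bounds therefore comes from the order of play.

## 6. Conclusion

We have determined how far the mini-batch theory of HessianFR can be strengthened toward the deterministic guarantee of FR, within memoryless sign-symmetric rules. Exact stability is possible precisely from batch size $d+1$ onward. Its cost on games with follower condition number $\kappa$ changes from exponential to polynomial at batch size $\Theta(d\kappa^2)$.

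We do not know whether sign symmetry can be dropped from the lower bounds. The best trade-off for rules that need only be correct up to a prescribed condition number is also open. Appendix A shows that the batch size must still grow with $d$ when a fixed number of auxiliary vectors is allowed.

## Appendix A. Rules with Auxiliary Vectors

Let the state be $(z,v_2,\dots,v_r)\in(\mathbb R^n)^r$. It moves by $\eta\Phi$, where $\Phi$ depends on $v_2,\dots,v_r$ and on the $b$ recentered samples. For example, a vector may be a momentum term with direction $\hat g-v$, or it may track the solution of a linear system.

In the definition of sign symmetry, $D$ now acts on all $r$ vectors. Exactness means that, for a nondegenerate critical point $z^*$, the state $(z^*,0,\dots,0)$ is stable if and only if $z^*$ is a strict local minimax.

**Theorem A.1** (Memory and batch size). *A sign-symmetric rule of this form that is exact on $\mathcal Q_\sigma$ satisfies $r^2b\ge d+1$.*

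*Proof.* The proof of Lemma 3.1 shows that $J(\theta)$ is a polynomial of degree at most $b$. It also shows that $J(a,0,c)$ commutes with all simultaneous sign changes. Hence $J(a,0,c)$ splits into $n$ blocks $J_k$ of size $r\times r$.

We test these blocks with Kronecker sums, a standard device also used in [6]. The roots of
$$\chi_k(s)=\det\big(sI-J_k\otimes I-I\otimes J_k\big)$$
are the sums of two eigenvalues of $J_k$. Its coefficients are polynomials in $(a,c)$ of degree at most $r^2b$.

If $J_k$ is Hurwitz, all these coefficients are positive. If its spectrum lies in the closed left half-plane, they are nonnegative. If $J_k$ has an eigenvalue $\nu$ with $\operatorname{Re}\nu\ge0$, then $\nu+\bar\nu\ge0$ is a root of $\chi_k$, so some coefficient is nonpositive.

The negatives of all coefficients of $\chi_1,\dots,\chi_n$ therefore satisfy every sign condition used for the $p_k$ in the proof of Theorem 3.3. That proof shows that one of them has degree at least $d+1$. ∎
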